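\documentclass[10pt]{article}
\usepackage[total={6in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\renewcommand{\Re}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\D{\mathbf{D}}\def\E{\mathbf{E}}
\def\G{\mathbf{G}}\def\H{\mathbf{H}}\def\I{\mathbf{I}}\def\K{\mathbf{K}}
\def\M{\mathbf{M}}\def\N{\mathbf{N}}\def\P{\mathbf{P}}\def\Q{\mathbf{Q}}
\def\R{\mathbf{R}}\def\S{\mathbf{S}}\def\T{\mathbf{T}}\def\V{\mathbf{V}}
\def\W{\mathbf{W}}\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}
\def\a{\boldsymbol{a}}\def\b{\boldsymbol{b}}\def\d{\boldsymbol{d}}
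\def\e{\boldsymbol{e}}\def\u{\boldsymbol{u}}\def\v{\boldsymbol{v}}
\def\w{\boldsymbol{w}}\def\x{\boldsymbol{x}}\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}\def\ze{\mathbf{0}}\def\one{\mathbf{1}}
\def\bphi{\boldsymbol{\phi}}\def\bxi{\boldsymbol{\xi}}\def\bpi{\boldsymbol{\pi}}
\def\bPi{\boldsymbol{\Pi}}\def\bTh{\boldsymbol{\Theta}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Square-Root Threshold for the Convergence of \\ Deterministic PnP using Black-Box Kernel Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-Play (PnP) reconstruction with a kernel denoiser is known to minimize a strongly convex function. We ask how fast this function can be minimized by \textit{any} deterministic algorithm that applies the denoiser $q$ times as a black box. We count only denoiser calls, take the worst case over denoisers for which the normalized strong convexity index is at least $\mu$, and assume the usual step-size condition. For inpainting, superresolution, and deblurring with a blur whose frequency response has a zero, we show that the answer for fixed $\mu$ changes near $q=\sqrt n$, where $n$ is the number of pixels. If $1\ll q\ll\sqrt n$, the optimal reduction of the objective gap per call tends to $(\sqrt{1+\mu}-\sqrt{\mu})^4$. If $q=n^a$ with $1/2<a<1$, it is $n^{1-2a+o(1)}$, whatever the value of $\mu$. We also show that, for uniform blurs, certifying a size-independent lower bound on the index can require $\Omega(n)$ calls.
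\end{abstract}

\section{Introduction}

Denoisers are widely used as implicit priors in image reconstruction. In the Plug-and-Play (PnP) method \cite{sreehari}, the denoiser replaces a proximal step in an algorithm such as ISTA or ADMM. The theory is most complete for linear denoisers built from nonnegative weights, for which the iterations minimize an explicit convex function \cite{sreehari,teodoro,gavaskar}. The underlying problem is
\begin{equation}
\label{eq:recon}
\min_{\x\in\Re^n}\ f(\x)=\frac12\|\A\x-\b\|_2^2+\lambda\,\varphi_{\W}(\x),
\end{equation}
where $\A$ is the forward operator and $\varphi_\W$ is the regularizer of the denoiser $\W$.

Sinha and Chaudhury \cite{SC} proved that $f$ is strongly convex for inpainting, deblurring, and superresolution, and deduced a convergence guarantee for PnP algorithms derived from proximal methods. Linear convergence is known for PnP-ISTA, PnP-ADMM, and PnP-FISTA \cite{athalye,linear,fista}, and Krylov solvers have been applied to \eqref{eq:recon} in \cite{nair}. These results do not say whether a better algorithm exists. Nor can this be read off from lower bounds for general quadratics \cite{nemirovski,braverman,DEM}, which do not constrain the signs of the matrix entries. A kernel denoiser has nonnegative entries, and an algorithm can exploit this.

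\textbf{Contributions}. We study the worst-case rate of deterministic algorithms that make $q$ calls to the denoiser, assuming $\lambda\geqslant\|\A\|_2^2$. For the forward models in Definition~\ref{def:standard} and a fixed strong convexity index, we prove that no such algorithm improves on the conjugate gradient rate while $q=o(\sqrt n)$. Beyond $\sqrt n$, the optimal relative error is $(n/q^2)^q$, up to logarithmic factors in the base (Thms.~\ref{thm:lower} and \ref{thm:upper}). Thus, the index determines the optimal rate until the number of calls is about the side length of the image. We also show that, for uniform blurs, a black-box computation of the index, such as the one in \cite{SC}, can need $\Omega(n)$ calls to give a rigorous bound of constant size (Thm.~\ref{thm:cert}).

The lower bounds concern the whole matrix class treated in \cite[Cor.~3.1]{SC}. We do not claim that the hard denoisers arise from nonlocal means or have a small search window. The algorithm behind the upper bound is economical in calls, but it is not computationally efficient.

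\textbf{Organization}. Sec.~\ref{backgnd} sets up the model and Sec.~\ref{results} contains the lower bounds. The upper bounds and the resulting threshold are in Sec.~\ref{convg}. Sec.~\ref{cert} deals with certifying the index.

\textbf{Notations}. We write $\e$ for the all-ones image, $\e_i$ for the coordinate vectors, and $\bPi=\e\e^\top/n$. The range and pseudoinverse of $\W$ are $\cR(\W)$ and $\W^\dagger$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, the semidefinite order is $\preceq$, and $\|\x\|_{\M}^2=\x^\top\M\x$. A matrix is stochastic if it is entrywise nonnegative with unit row sums. Logarithms are natural unless a base is shown, and $n\geqslant3$.

\section{Background}
\label{backgnd}

By a \textit{symmetric denoiser} we mean a symmetric, positive semidefinite, stochastic, and irreducible $\W\in\Re^{n\times n}$. Such a $\W$ is the proximal operator of
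\begin{equation*}
\varphi_\W(\x)=\tfrac12\,\x^\top\W^\dagger(\I-\W)\x \ \text{ if } \x\in\cR(\W),\qquad \varphi_\W(\x)=+\infty \ \text{ otherwise};
\end{equation*}
see \cite[Prop.~2.1]{SC}. A \textit{kernel denoiser} has the form $\D^{-1}\K$, where $\K$ is symmetric, positive semidefinite, nonnegative, and irreducible, and $\D=\diag(\K\e)$. Symmetric denoisers are the case $\D=\I$, so our lower bounds apply to both classes. We return to general $\D$ in Sec.~\ref{convg}.

PnP-ISTA with step size $\gamma$ solves \eqref{eq:recon} with $\lambda=1/\gamma$. We impose the usual condition $\gamma\leqslant1/\|\A\|_2^2$. After dividing $\A$ and $\b$ by $\sqrt\lambda$, we can then assume throughout that
\begin{equation*}
\lambda=1,\qquad \|\A\|_2\leqslant1.
\end{equation*}
Put $\B=\A^\top\!\A$, $\G=\I-\B$, and $\Q=\W^\dagger-\G$. The strong convexity index of $f$ is the minimum of $\x^\top\Q\x$ over unit vectors in $\cR(\W)$ \cite[Thm.~3.2]{SC}. Testing with $\e$ shows that it is at most $\|\A\e\|_2^2/n\leqslant1$. When the index is positive, the minimizer $\x^*$ is the unique solution of
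\begin{equation}
\label{eq:fixed}
\x^*=\W(\G\x^*+\A^\top\b),
\end{equation}
and $f(\x)-f(\x^*)=\frac12\|\x-\x^*\|_\Q^2$ on $\cR(\W)$.

\begin{definition}
A $q$-call algorithm is a deterministic procedure that is given $\A$, $\b$, and $\mu\in(0,1]$. It chooses $\x_1,\ldots,\x_q$ in turn, observes $\W\x_j$ after choosing $\x_j$, and returns $\hat\x$. We write $\cE(\mu,q)$ for the infimum of all $\varepsilon\geqslant 0$ such that some $q$-call algorithm guarantees
\begin{equation*}
f(\hat\x)-f(\x^*)\leqslant\varepsilon\,\big(f(\ze)-f(\x^*)\big)
\end{equation*}
for every $\b$ and every symmetric denoiser for which the index is at least $\mu$.
\end{definition}

All other computations, including those with $\A$, are free. The PnP versions of ISTA, FISTA, ADMM, and HQS are covered, with any deterministic parameter schedule. The queries need not lie in a Krylov space.

\begin{definition}
\label{def:standard}
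A standard model is one of the following families of operators on periodic square grids with $n\to\infty$ pixels, multiplied by a fixed positive constant so that $\|\A\|_2\leqslant1$:
\begin{enumerate}
\item inpainting, where the observed fraction tends to a number in $(0,1)$;
\item superresolution, with a fixed blur and a fixed integer subsampling factor of at least $2$;
\item deblurring, with a fixed blur whose frequency response has a zero.
\end{enumerate}
Blurs are nonnegative, nonzero, and finitely supported. We put $\alpha=\lim\|\A\e\|_2^2/n\in(0,1]$.
\end{definition}

The uniform blur used in \cite{SC} is of the third kind. Without a zero in the frequency response, the deblurring loss is already strongly convex, uniformly in $n$.

\section{Lower Bounds for PnP}
\label{results}

We use the resisting oracle of Nemirovski \cite{nemirovski}, in which a chain of directions is revealed one call at a time and each new direction is orthogonal to the queries made so far. The task here is to carry out this construction within the class of symmetric denoisers, for a prescribed forward model.

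\subsection{Forward model}

We first locate many places where $\A$ carries little information. A \textit{cell} is an ordered set of $s$ pixels. For $\v\in\Re^s$, let $\v_a\in\Re^n$ equal $\v$ on the cell $a$ and zero elsewhere.

\begin{lemma}
\label{lem:cells}
Fix a standard model and $\bar\theta\in(0,1)$. There exist $s$, a unit vector $\v\in\Re^s$, $\theta_0\in(0,1]$, and $\theta\in[0,\bar\theta]$, all independent of $n$, with the following property. For large $n$, there are $\Omega(n)$ ``source'' cells and $\Omega(n)$ ``hidden'' cells, all disjoint, such that
\begin{enumerate}
\item on the union of the cells, $\B\v_a$ equals $\theta_0\v_a$ if $a$ is a source cell and $\theta\v_a$ if $a$ is hidden;
\item $\e^\top\B\v_a$ depends only on whether $a$ is a source cell or a hidden cell.
\end{enumerate}
For inpainting and superresolution, we can take $\theta=0$.
\end{lemma}

\begin{proof}
For inpainting, take $s=1$, with the observed pixels as sources and the others hidden.

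In the remaining cases, $\B$ couples only pixels within a fixed distance and commutes with translations by the sampling lattice. Let $(\theta,\v)$ be the lowest eigenpair of the principal submatrix of $\B$ on a $t\times t$ square, and let $s=t^2$. In superresolution, at most $(t+O(1))^2/4$ measurements depend on the square, so $\theta=0$ for large $t$. In deblurring, restrict a plane wave at a zero of the frequency response to the square. Its blur is bounded and vanishes except at $O(t)$ pixels, so $\theta=O(1/t)$. Fix $t$ with $\theta\leqslant\bar\theta$.

As hidden cells, take lattice translates of the square in one half of the image. In the other half, take lattice translates of a pixel $i$ with $\theta_0:=\B_{ii}>0$, and group them into source cells of $s$ pixels. Space all these translates so that $\B$ couples no two of them. The spacing gives the first property, and translation invariance gives the second.
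\end{proof}

Select some cells, let $U$ be their union, and identify $\Re^U$ with $\Re^{\mathrm{cells}}\otimes\Re^s$. Given a symmetric, positive semidefinite, stochastic matrix $\V$ indexed by the selected cells, and $\beta\in(0,1)$, define
\begin{equation}
\label{eq:W}
\W=\beta\big((\V\otimes\I_s)\oplus\bPi_{U^c}\big)+(1-\beta)\bPi,
\end{equation}
where $\bPi_{U^c}$ averages the pixels outside $U$. This is a symmetric denoiser with positive entries.

\begin{lemma}
\label{lem:embed}
Fix $0<\mu<\min\{\alpha,\,1/\beta-1\}$. There exists $\omega>0$ such that, for large $n$ and $|U|\leqslant\omega n$, the index for \eqref{eq:W} is at least $\mu$.

Suppose further that $\u_0,\ldots,\u_{q+1}\in\Re^{\mathrm{cells}}$ are orthonormal and have zero sum, that $\u_0$ is supported on source cells and the others on hidden cells, and that $\V\u_k=\sum_j\T_{jk}\u_j$ with all $\T_{jk}\geqslant0$. Put $\bphi_k=\u_k\otimes\v$, $\b=\A\bphi_0/\theta_0$, and $\bTh=\diag(\theta_0,\theta,\ldots,\theta)$. Then
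\begin{equation}
\label{eq:chain}
\bxi=\beta\,\T\big((\I-\bTh)\bxi+\e_0\big)
\end{equation}
has a nonnegative solution $\bxi=(\xi_0,\ldots,\xi_{q+1})$, and every $\hat\x\perp\bphi_{q+1}$ satisfies
\begin{equation}
\label{eq:gap}
f(\hat\x)-f(\x^*)\geqslant\mu^2\xi_{q+1}^2\,\big(f(\ze)-f(\x^*)\big).
\end{equation}
\end{lemma}

\begin{proof}
Any $\x\in\cR(\W)$ is constant outside $U$, so $\x=t\e/\sqrt n+\y$ with $\y$ supported on $U$. Since $|\e^\top\y|\leqslant\sqrt{\omega n}\,\|\y\|_2$, we have
\begin{equation*}
\|\x\|_2^2\leqslant(1+\sqrt\omega)(t^2+\|\y\|_2^2),\qquad \|(\I-\bPi)\x\|_2^2\geqslant(1-\omega)\|\y\|_2^2 .
\end{equation*}
The eigenvalues of $\W$ on $\e^\perp$ are at most $\beta$, so $2\varphi_\W(\x)\geqslant(1/\beta-1)\|(\I-\bPi)\x\|_2^2$. Only $O(|U|)$ measurements depend on $U$, and $\A\e$ has bounded entries. Discarding those measurements gives $\|\A\x\|_2^2\geqslant t^2(\alpha-o(1)-O(\omega))$. Hence the index is at least
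\begin{equation}
\label{eq:index}
(1+\sqrt\omega)^{-1}\min\big\{\alpha-o(1)-O(\omega),\ (1-\omega)(1/\beta-1)\big\},
\end{equation}
which exceeds $\mu$ for small $\omega$ and large $n$.

Next, $\|\T\|_2\leqslant\|\V\|_2=1$, so the Neumann series for \eqref{eq:chain} converges. Its terms are nonnegative. By Lemma~\ref{lem:cells} and the zero sums, $\B\bphi_k-\bTh_{kk}\bphi_k$ is supported outside $U$ and has zero sum. It is therefore annihilated by $\W$. Also $\W\bphi_k=\beta\sum_j\T_{jk}\bphi_j$. Thus \eqref{eq:chain} says that $\sum_k\xi_k\bphi_k$ solves \eqref{eq:fixed}, and so equals $\x^*$.

Finally, $2(f(\ze)-f(\x^*))=\b^\top\A\x^*=\xi_0$. Strong convexity gives $\mu\xi_0^2\leqslant\mu\|\x^*\|_2^2\leqslant\xi_0$, so $\xi_0\leqslant1/\mu$. It also gives $2(f(\hat\x)-f(\x^*))\geqslant\mu\|\hat\x-\x^*\|_2^2\geqslant\mu\xi_{q+1}^2$. This proves \eqref{eq:gap}.
\end{proof}

\subsection{Symmetric denoiser}

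To keep $\V$ nonnegative, we need the vectors $\u_k$ to have small entries. We use the rounding step of Beck and Fiala \cite{beckfiala}.

\begin{lemma}
\label{lem:flat}
A subspace of $\Re^m$ of codimension at most $d<m$ contains a unit vector $\u$ with $\|\u\|_\infty^2\leqslant1/(m-d)$.
\end{lemma}

\begin{proof}
A vertex of the intersection of the subspace with $[-1,1]^m$ has at least $m-d$ coordinates equal to $\pm1$. Normalize it.
\end{proof}

Define
\begin{equation*}
\rho(\mu)=\big(\sqrt{1+\mu}-\sqrt\mu\big)^2,\qquad\text{so that}\qquad \rho(\mu)+2+\rho(\mu)^{-1}=4(1+\mu).
\end{equation*}

\begin{theorem}
\label{thm:lower}
Fix a standard model, $0<\mu<\alpha$, and $\mu'>\mu$. There exists $c>0$ such that, for all large $n$,
\begin{align}
\cE(\mu,q)&\geqslant c\,\rho(\mu')^{2q} &&\text{if }\ 1\leqslant q\leqslant c\sqrt n, \label{eq:lowa}\\
\cE(\mu,q)&\geqslant\Big(\frac{c\,n}{q^2\log n}\Big)^{q} &&\text{if }\ \sqrt n\leqslant q\leqslant cn. \label{eq:lowb}
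\end{align}
\end{theorem}

\begin{proof}
Fix a $q$-call algorithm and write $\x_{q+1}=\hat\x$. We select a sequence of layers, each consisting of $m$ cells. Layer $0$ consists of source cells and the other layers of hidden cells. Let $\one_j$ be the indicator of layer $j$. Let $\H$ be the symmetric stochastic tridiagonal matrix, indexed by the layers, whose entries next to the diagonal are $1/4$. It is diagonally dominant, hence positive semidefinite. Put
\begin{equation*}
\V_0=\frac1m\sum_{j,k}\H_{jk}\one_j\one_k^\top .
\end{equation*}
Each $\u_k$ will be supported on one layer, assigned in advance. Layer $0$ carries only $\u_0$. In both constructions below, $\V$ is a fixed matrix plus a fixed linear combination of the matrices $\u_j\u_k^\top$ with $|j-k|\leqslant1$.

For an image $\x$ and $1\leqslant i\leqslant s$, let $\x^{(i)}\in\Re^{\mathrm{cells}}$ list the values of $\x$ at the $i$th pixel of each cell. When the algorithm produces $\x_k$, choose a unit vector $\u_k$ on its layer that has zero sum, is orthogonal to the earlier $\u_j$, and satisfies
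\begin{equation}
\label{eq:orth}
\u_k\perp\x_j^{(i)}\qquad(1\leqslant j\leqslant k,\ 1\leqslant i\leqslant s).
\end{equation}
There are at most $d=(s+1)(q+1)$ nontrivial constraints, so we can arrange that $\|\u_k\|_\infty^2\leqslant1/(m-d)$. We choose $\u_0$ in the same way before the algorithm starts, and this fixes $\b$ as in Lemma~\ref{lem:embed}.

By \eqref{eq:orth}, the vector $\W\x_k$ depends only on $\x_k$ and $\u_0,\ldots,\u_k$. We can therefore answer each call when it is made, and all answers agree with the final $\W$. Being deterministic, the algorithm returns the same $\hat\x$ when it is run on this $\W$. Moreover, $\hat\x\perp\bphi_{q+1}$. It remains to specify $\V$ and to bound $\xi_{q+1}$ from below.

\smallskip
\textit{Proof of \eqref{eq:lowa}.} Fix $\beta,\sigma,\bar\theta\in(0,1)$ such that
\begin{equation*}
1/\beta-1>\mu,\qquad \beta\sigma(1-\bar\theta)\geqslant1/(1+\mu').
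\end{equation*}
Take $m=\lceil d/(1-\sigma)\rceil$, use $q+2$ layers, and put $\u_k$ on layer $k$. This requires $O(q^2)$ cells. If $q\leqslant c\sqrt n$ with $c$ small, they are available and $|U|\leqslant\omega n$. Set
\begin{equation*}
\V=\V_0+\sigma\sum_{j,k}\H_{jk}\u_j\u_k^\top .
\end{equation*}
This matrix is positive semidefinite and has unit row sums. It is nonnegative because $\sigma\|\u_k\|_\infty^2\leqslant1/m$ for every $k$. Thus Lemma~\ref{lem:embed} applies with $\T=\sigma\H$.

Write $\rho=\rho(\mu')$ and $\xi_{q+2}=\xi_{q+1}$. From \eqref{eq:chain}, we have $\xi_1\geqslant\beta\sigma/4$ and, for $2\leqslant k\leqslant q+1$,
\begin{equation*}
4(1+\mu')\xi_k\geqslant\xi_{k-1}+2\xi_k+\xi_{k+1},\quad\text{that is,}\quad(\rho+\rho^{-1})\xi_k\geqslant\xi_{k-1}+\xi_{k+1}.
\end{equation*}
Hence $\xi_{k+1}\geqslant\rho\xi_k$ implies $\xi_k\geqslant\rho\xi_{k-1}$. Induction downward from $k=q+1$ gives $\xi_{q+1}\geqslant\rho^q\beta\sigma/4$, and \eqref{eq:lowa} follows from \eqref{eq:gap}.

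\smallskip
\textit{Proof of \eqref{eq:lowb}.} There is no longer room for one layer per call, so the vectors must share layers. Take $\beta=\bar\theta=1/2$, $m=2d$, and $h=\lceil Cq^2/n\rceil$. For $k\geqslant1$, put $\u_k$ on layer $\lceil k/h\rceil$. This requires at most $m(2+(q+1)/h)$ cells. If $C$ is large and $q\leqslant cn$ with $c$ small, they are available and $|U|\leqslant\omega n$. Set
\begin{equation*}
\V=\tfrac12\I+\tfrac12\V_0+\delta\,\Z,\qquad \Z=\sum_{k=1}^{q+1}\Z_k,\qquad \Z_k=\u_k\u_{k-1}^\top+\u_{k-1}\u_k^\top,
\end{equation*}
where $\delta=1/(64\sqrt{h\log n})$. Since $\|\Z\|_2\leqslant2$, the matrix $\V$ is positive semidefinite. It also has unit row sums.

We are still free to change the sign of $\u_k$ at the time it is chosen. Following the balancing method of Spencer \cite{spencer}, put $t=\frac m2\sqrt{(\log n)/h}$ and
\begin{equation*}
\Phi_k=\sum_{a,a'}\exp\Big(-\sum_{j=1}^k\Big[t(\Z_j)_{aa'}+\tfrac12t^2(\Z_j)_{aa'}^2\Big]\Big).
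\end{equation*}
As $\cosh x\leqslant e^{x^2/2}$, one of the two signs gives $\Phi_k\leqslant\Phi_{k-1}$. We choose that sign, so $\Phi_{q+1}\leqslant\Phi_0\leqslant n^2$. For a given pair $(a,a')$, at most $h$ of the numbers $(\Z_j)_{aa'}$ are nonzero, and each has modulus at most $4/m$. Therefore
\begin{equation*}
-\Z_{aa'}\leqslant\frac{2\log n}{t}+\frac{8th}{m^2}=\frac{8\sqrt{h\log n}}{m}=\frac1{8m\delta}.
\end{equation*}
Now $\Z_{aa'}=0$ unless $a$ and $a'$ lie in equal or adjacent layers, in which case $\frac12(\V_0)_{aa'}\geqslant1/(8m)$. So $\V$ is nonnegative.

Lemma~\ref{lem:embed} applies with the tridiagonal $\T$ that has $1/2$ on the diagonal and $\delta$ next to it. By \eqref{eq:chain}, $\xi_1\geqslant\delta/2$ and $\xi_k\geqslant(\delta/4)\xi_{k-1}$ for $k\geqslant2$. Hence $\cE(\mu,q)\geqslant\mu^2(\delta/4)^{2q+2}$. Since $h=O(q^2/n)$, and $\mu^2(\delta/4)^2\geqslant2^{-q}$ for large $n$, this gives \eqref{eq:lowb}.
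\end{proof}

For inpainting and superresolution, the first construction also allows $\mu$ to decrease with $n$. Let $\mu\leqslant\alpha/2$ and take $\theta=0$, $1/\beta=1+3\mu/2$, and $\beta\sigma=1/(1+2\mu)$. Then $1-\sigma\geqslant\mu/4$, and by \eqref{eq:index} we can choose $\omega$ independently of $\mu$. The proof gives, for large $n$,
\begin{equation}
\label{eq:uniform}
\cE(\mu,q)\geqslant\frac{\mu^2}{64}\,\rho(2\mu)^{2q}\qquad\text{if }\ 1\leqslant q\leqslant c\sqrt{\mu n},
\end{equation}
where $c$ depends only on the model.

\section{Convergence Analysis}
\label{convg}

For general quadratics, the resisting oracle can continue for a number of calls proportional to $n$ \cite{nemirovski}. The construction for \eqref{eq:lowa} runs out of pixels after about $\sqrt n$ calls. The next result shows that every construction must do so, up to logarithmic factors.

\begin{theorem}
\label{thm:upper}
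Let $\A$ be any matrix with $\|\A\|_2\leqslant1$, let $0<\mu\leqslant1$, and put $L=\log(n/\mu)$. There is an absolute constant $C$ such that, for $2\leqslant q\leqslant n$,
\begin{equation*}
\cE(\mu,q)\leqslant\min\Big\{4\rho(\mu)^{2(q-2)},\ \Big(\frac{C\,nL^{10}}{q^2}\Big)^{q}\Big\}.
\end{equation*}
The same bounds hold for kernel denoisers $\D^{-1}\K$ if $\D$ is given to the algorithm, $\|\A\D^{-1/2}\|_2\leqslant1$, and the regularizer and index are taken in the inner product $\x^\top\D\y$, as in \cite[Sec.~3.2]{SC}.
\end{theorem}

The first term is the classical conjugate gradient bound. The second uses the nonnegativity of the weights. Both are proved in the Appendix. Combining Thms.~\ref{thm:lower} and \ref{thm:upper}, and letting $\mu'$ decrease to $\mu$, we obtain the main result.

\begin{corollary}
\label{cor:main}
Fix a standard model and $0<\mu<\alpha$, and let $n\to\infty$.
\begin{enumerate}
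\item If $q\to\infty$ and $q=o(\sqrt n)$, then $\cE(\mu,q)^{1/q}\to\big(\sqrt{1+\mu}-\sqrt\mu\big)^4$.
\item If $q=\lceil n^a\rceil$ with $1/2<a<1$ fixed, then $\cE(\mu,q)^{1/q}=n^{1-2a+o(1)}$.
\end{enumerate}
\end{corollary}

The closest earlier result is that of Jambulapati et al.\ \cite[Thm.~7]{JLMSST}. Their randomized method recovers a spectral approximation of a nonnegative combination of known positive semidefinite matrices. Applied to the system \eqref{eq:M} below, it gives a constant-factor preconditioner from a number of calls polylogarithmic in $n/\mu$. The restriction to deterministic algorithms is therefore essential. For instance, for inpainting with $\mu=n^{-1/3}$ and accuracy $1/n$, polylogarithmically many random calls suffice, whereas \eqref{eq:uniform} shows that a deterministic algorithm needs $\Omega(n^{1/6}\log n)$. For general positive definite systems in high dimension, randomization does not improve the order of the complexity \cite{DEM}.

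\section{Certification of the Index}
\label{cert}

In \cite{SC}, a lower bound on the index is computed for inpainting and for a uniform blur by the power method, with $\W$ as a black box. We ask when such a computation can be conclusive. Define the index \textit{certified} by the calls $\x_1,\ldots,\x_q$ to be the infimum of the index over all symmetric denoisers $\W'$ with $\W'\x_j=\W\x_j$ for every $j$. The calls may be chosen in any way, including at random.

For inpainting, one well-chosen call suffices. The matrix $\G^{1/2}\W\G^{1/2}$ is then nonnegative, so its spectral radius $r$ is the infimum over positive $\x$ of $\max_i(\G^{1/2}\W\G^{1/2}\x)_i/x_i$. Moreover, $\Q\succeq(1-r)\W^\dagger$ on $\cR(\W)$, so the index $\mu$ is at least $1-r$. By \eqref{eq:spec} below, $1-r\geqslant\mu/(1+\mu)$, so any number below $\mu/(1+\mu)$ can be certified. Deblurring behaves differently.

\begin{theorem}
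\label{thm:cert}
Let $k\geqslant2$ divide $\sqrt n$, let $\A$ be the normalized periodic $k\times k$ uniform blur, and let $\W=\bPi$, for which the index is $1$. The index certified by any $q\geqslant1$ calls is at most $4k^2\sqrt{q/n}$.
\end{theorem}

\begin{proof}
We can assume $q\leqslant n/(16k^2)$, since otherwise the bound exceeds $1$. Put $t=\lfloor\sqrt{n/q}/k\rfloor$. Cut the image into vertical strips whose widths are multiples of $k$ between $kt$ and $2kt$, and call each row of a strip a segment. Give each segment $a$ a probability vector $z_a$ on $\mathbb{Z}_k$. For $l\in\mathbb{Z}_k$, let $\bpi_l$ be the image with value $z_a(l+i)$ at the pixel of segment $a$ in column $i$. Then $\sum_l\bpi_l=\e$, and $\bpi_l$ sums to $1$ over any $k$ consecutive pixels of a segment.

Impose the $kq$ linear equations $\bpi_l^\top\x_j=\e^\top\x_j/k$. They hold when all the $z_a$ are uniform. At a vertex of the resulting polytope, all but at most $kq$ of the $z_a$ are point masses. The exceptional segments cover a fraction
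\begin{equation*}
\eta\leqslant2k^2tq/n\leqslant2k\sqrt{q/n}\leqslant1/2
\end{equation*}
of the image. The matrix $\W'=(k/n)\sum_l\bpi_l\bpi_l^\top$ is positive semidefinite and stochastic, and $\W'\x_j=\bPi\x_j$ for all $j$.

The vector $\y=\bpi_0-\bpi_1$ lies in $\cR(\W')$ and satisfies $\y^\top\W'^\dagger\y\leqslant2n/k$. The unexceptional segments give $\|\y\|_2^2\geqslant(1-\eta)2n/k$. The entries of $\A\y$ have modulus at most $1$ and vanish unless the blur window crosses the edge of a strip, so $\|\A\y\|_2^2\leqslant n/t$. Hence
\begin{equation*}
\frac{\y^\top(\W'^\dagger-\G)\y}{\|\y\|_2^2}\leqslant\frac{k/(2t)+\eta}{1-\eta}\leqslant2(k^2+2k)\sqrt{q/n}\leqslant4k^2\sqrt{q/n}.
\end{equation*}
To ensure irreducibility, replace $\W'$ by $(1-\epsilon)\W'+\epsilon\bPi$. This preserves the answers and, since $\y\perp\e$, multiplies $\y^\top\W'^\dagger\y$ by $1/(1-\epsilon)$. Let $\epsilon\to0$.
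\end{proof}

Thm.~\ref{thm:cert} does not exclude estimates that hold with high probability, and it does not dispute the numerical values reported in \cite{SC}.

\section{Conclusion}

For the standard models and a fixed index, we determined the worst-case rate of deterministic black-box PnP on both sides of $q=\sqrt n$. Below this threshold, the conjugate gradient rate implied by strong convexity cannot be improved. Above it, the nonnegativity of the denoiser permits a faster rate whose exponent does not depend on the index. We have not determined the logarithmic factors, or the location of the threshold when $\mu$ is polynomially small in $n$.

\section{Appendix}

Throughout the Appendix, implied constants are absolute.

\subsection{Reduction to a linear system}

By \eqref{eq:fixed}, the vector $\y^*=\G^{1/2}\x^*$ solves
\begin{equation}
\label{eq:M}
\M\y^*=\G^{1/2}\W\A^\top\b,\qquad \M=\I-\G^{1/2}\W\G^{1/2}.
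\end{equation}
For $\x=\W^{1/2}\z$, we have $\|\z\|_2^2-\x^\top\G\x\geqslant\|\x\|_\Q^2\geqslant\mu\,\x^\top\G\x$. Thus $\|\G^{1/2}\W^{1/2}\|_2^2\leqslant1/(1+\mu)$, and
\begin{equation}
\label{eq:spec}
\frac{\mu}{1+\mu}\,\I\preceq\M\preceq\I.
\end{equation}
Given an approximate solution $\hat\y$, we return $\hat\x=\W(\G^{1/2}\hat\y+\A^\top\b)$. With $\d=\hat\y-\y^*$, direct expansion gives
\begin{equation*}
\|\hat\x-\x^*\|_\Q^2=\d^\top(\M-\M^2)\d\leqslant\|\d\|_\M^2,\qquad
\|\x^*\|_\Q^2-\|\y^*\|_\M^2=\|\Q\x^*\|_\W^2\geqslant0.
\end{equation*}
So the relative objective gap is at most $\|\hat\y-\y^*\|_\M^2/\|\y^*\|_\M^2$. The right side of \eqref{eq:M}, the final output, and each product with $\M$ cost one call. The first bound in Thm.~\ref{thm:upper} is now the usual estimate for $q-2$ conjugate gradient steps at condition number $1+1/\mu$.

For the second bound, we use the identity $\I-\W=\sum_{i<j}\W_{ij}(\e_i-\e_j)(\e_i-\e_j)^\top$. Since $\M=\B+\G^{1/2}(\I-\W)\G^{1/2}$, there are at most $n^2$ unit vectors $\a_i$, known to the algorithm, such that $\M=\M(\w^*)$ for some $\w^*\in\cC$, where
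\begin{equation*}
\M(\w)=\B+\sum_iw_i\a_i\a_i^\top,\qquad \cC=\big\{\w\geqslant\ze:\ (\mu/2)\I\preceq\M(\w)\preceq\I\big\}.
\end{equation*}
For a kernel denoiser, the substitution $\x\mapsto\D^{1/2}\x$ replaces $\A$ by $\A\D^{-1/2}$ and $\W$ by $\D^{-1/2}\K\D^{-1/2}$. The same identity holds with weights $\K_{ij}$ and vectors $\D^{-1/2}(\e_i-\e_j)$, so the whole proof applies to this case as well.

\subsection{Two lemmas}

We need the following published results.

\textit{Sparsification} \cite{BSS}. Let $\M_0$ be a finite sum of positive semidefinite rank-one $n\times n$ matrices, and let $0<\eta<1$. Some nonnegative reweighting of $O(n/\eta^2)$ of its terms lies between $(1-\eta)\M_0$ and $(1+\eta)\M_0$.

\textit{Suprema of chaos} \cite[Thm.~1.4]{KMR}, combined with Dudley's entropy bound. Let $\cA=-\cA$ be a set of matrices of Frobenius norm at most $\Delta$. Let $N(\eta)$ be its covering number in the spectral norm, and suppose $\int_0^\infty\sqrt{\log N(\eta)}\,d\eta\leqslant g$. If $\z$ has independent uniform $\pm1$ entries, then
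\begin{equation}
\label{eq:KMR}
\mathbb{E}\,\sup_{\E\in\cA}\big|\,\|\E\z\|_2^2-\|\E\|_F^2\,\big|=O(\Delta g+g^2).
\end{equation}

The first lemma provides test vectors that work for all denoisers at once. Covering numbers have also been used for randomized matrix learning in \cite{amsel}.

\begin{lemma}
\label{lem:sketch}
Let $\P\succ0$, $\tau\geqslant0$, and $\R(\w)=\big(\I+\P^{-1/2}(\M(\w)+\tau\I)\P^{-1/2}\big)^{-1}$. For every $p\geqslant1$, there exists $\X\in\{\pm1\}^{n\times p}$ such that, for all $\w,\w'\in\cC$,
\begin{equation*}
p\,\|\R(\w)-\R(\w')\|_F^2\leqslant2\,\|(\R(\w)-\R(\w'))\X\|_F^2+O(nL^3).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\w\in\cC$ and $0<\eta\leqslant1/4$. Sparsification leaves $O(\min\{n/\eta^2,n^2\})$ nonzero weights, each at most $2$. Round them down to multiples of $\eta\mu/(2n^2)$. The result $\tilde\w$ satisfies
\begin{equation*}
(1-2\eta)\M(\w)\preceq\M(\tilde\w)\preceq(1+\eta)\M(\w).
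\end{equation*}
The same inequalities hold between $\R(\w)^{-1}$ and $\R(\tilde\w)^{-1}$. As $0\preceq\R(\w)\preceq\I$, it follows that $\|\R(\tilde\w)-\R(\w)\|_2=O(\eta)$.

The set $\cA_0=\{t(\R(\w)-\R(\w')):|t|\leqslant1,\ \w,\w'\in\cC\}$ lies in the spectral unit ball. Counting the possible $\tilde\w$ and discretizing $t$, we find for $0<\eta<1$ that
\begin{equation*}
\log N(\eta)=O\big(\min\{n/\eta^2,n^2\}\,(L+\log(1/\eta))\big).
\end{equation*}
Splitting the entropy integral at $\eta=n^{-1/2}$ bounds it by some $g=O(\sqrt{nL^3})$.

Apply \eqref{eq:KMR} to the matrices $\I_p\otimes\E$ with $\E\in\cA_0$ and $\sqrt p\,\|\E\|_F=\Delta$, where $\Delta$ is a large constant multiple of $g$. We obtain a sign matrix $\X$ with $\|\E\X\|_F^2\geqslant p\|\E\|_F^2/2$ for all these $\E$. By scaling, this inequality holds for every $\E\in\cA_0$ with $\sqrt p\,\|\E\|_F\geqslant\Delta$. For the remaining $\E$, we have $p\|\E\|_F^2<\Delta^2=O(nL^3)$.
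\end{proof}

To use Lemma~\ref{lem:sketch}, we must solve $p$ linear systems with one matrix. The symmetric rank-one update of quasi-Newton methods lets us pay for its large eigenvalues only once.

\begin{lemma}
\label{lem:solve}
Suppose $\I\preceq\S\preceq\Gamma\I$ and at most $r$ eigenvalues of $\S$ exceed $3$. Given $\X\in\{\pm1\}^{n\times p}$ with $p\leqslant n$, a deterministic algorithm finds $\Z$ with $\|\Z-\S^{-1}\X\|_F\leqslant1$ using $r\log_2\Gamma+O(p\log n)$ products with $\S$.
\end{lemma}

\begin{proof}
Maintain a matrix $\Y$ with $\I\preceq\Y\preceq\S$, initially $\I$, which is kept from one column to the next. For a column $\x$ of $\X$, start from $\z=\ze$. Given the residual $\d=\x-\S\z$, put $\v=\Y^{-1}\d$ and compute $\S\v$.

If $\|\v\|_\S^2\leqslant6\|\v\|_\Y^2$, replace $\z$ by $\z+\v/6$. The error $\|\z-\S^{-1}\x\|_\S^2=\d^\top\S^{-1}\d$ falls by at least $\frac16\d^\top\Y^{-1}\d\geqslant\frac16\d^\top\S^{-1}\d$. It is initially at most $n$, so $O(\log n)$ such steps bring it below $1/p$.

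Otherwise, put $\y=(\S-\Y)\v$ and add $\y\y^\top/(\v^\top\y)$ to $\Y$. By the Cauchy--Schwarz inequality, this preserves $\Y\preceq\S$ and multiplies $\det\Y$ by
\begin{equation*}
1+\frac{\y^\top\Y^{-1}\y}{\v^\top\y}\geqslant1+\frac{\v^\top\y}{\v^\top\Y\v}>6 .
\end{equation*}
After $k$ such updates, $\Y$ has at most $k$ eigenvalues different from $1$. Comparing them with the eigenvalues of $\S$ gives $6^k\leqslant\det\Y\leqslant3^k\Gamma^r$. Hence $k\leqslant r\log_2\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

It remains to prove the second bound. Let $c_0$ be a small constant, and let $C_0$ be a large constant chosen after $c_0$. We can assume $q^2\geqslant C_0nL^{10}$, since otherwise the output $\hat\x=\ze$ suffices. Put $p=\lfloor c_0q/L^3\rfloor$.

As in \cite{JLMSST}, we build a preconditioner along a sequence of decreasing shifts. Let $J=\lceil\log_2(2/\mu)\rceil$, let $\M_j=\M+2^{-j}\I$ for $0\leqslant j\leqslant J$, and let $\M_{J+1}=\M$. Then $\frac12\M_j\preceq\M_{j+1}\preceq\M_j$. For a suitable $F=O(nL^3/p)$, we construct known matrices $\P_j$ such that
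\begin{equation}
\label{eq:inv}
4^{-j}\I\preceq\P_j\preceq2^j\I,\quad\text{and at most $4jF$ eigenvalues of $\P_j^{-1}\M_j$ lie outside $[1/2,2]$.}
\end{equation}
We start from $\P_0=\I$. Given $\P_j$, put $\N=\P_j^{-1/2}\M_{j+1}\P_j^{-1/2}$. By monotonicity of eigenvalues, at most $4jF$ eigenvalues of $\N$ lie outside $[1/4,2]$.

Apply Lemma~\ref{lem:sketch} with $\P=\P_j$ and with $\tau$ the shift in $\M_{j+1}$, so that $\R(\w^*)=(\I+\N)^{-1}$. Take the first valid $\X$ in lexicographic order; this depends only on known data. Apply Lemma~\ref{lem:solve} to $\S=\I+\N$, with $\log\Gamma=O(L)$, to obtain $\Z$. Then choose, by a fixed rule, some $\w'\in\cC$ with $\|\R(\w')\X-\Z\|_F\leqslant1$. Such a point exists because $\w^*$ is one. Lemma~\ref{lem:sketch} gives
\begin{equation*}
\|\R(\w')-\R(\w^*)\|_F^2=O(nL^3/p).
\end{equation*}

Let $\chi(t)=1/\bar t-1$, where $\bar t$ is the point of $[1/3,4/5]$ nearest to $t$. Define
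\begin{equation*}
\hat\N=\chi(\R(\w')),\qquad \P_{j+1}=\P_j^{1/2}\hat\N\P_j^{1/2}.
\end{equation*}
The spectrum of $\hat\N$ lies in $[1/4,2]$, and $\N-\chi(\R(\w^*))$ has rank at most $4jF$. The function $\chi$ is $9$-Lipschitz. Expanding in the two eigenbases shows that it is also $9$-Lipschitz on symmetric matrices in the Frobenius norm. Therefore
\begin{equation*}
\hat\N^{-1/2}\N\hat\N^{-1/2}=\I+\E+\E',\qquad \|\E\|_F^2\leqslant F,\quad \operatorname{rank}\E'\leqslant4jF,
\end{equation*}
where $\E=\hat\N^{-1/2}(\chi(\R(\w^*))-\hat\N)\hat\N^{-1/2}$. This estimate defines $F$, independently of $j$. The matrix on the left is similar to $\P_{j+1}^{-1}\M_{j+1}$. For any $\delta>0$, at most $F/\delta^2$ singular values of $\E$ exceed $\delta$. Hence
\begin{equation}
\label{eq:outliers}
\text{at most $4jF+F/\delta^2$ eigenvalues of $\P_{j+1}^{-1}\M_{j+1}$ lie outside $[1-\delta,1+\delta]$.}
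\end{equation}
Taking $\delta=1/2$ proves \eqref{eq:inv} for $j+1$.

There are $O(L)$ stages, and each uses $O(L^2F+pL)$ calls. The total is $O(nL^6/p+pL^2)$, which is at most $q/(4L)$ by the choice of $c_0$ and $C_0$.

Now put $\P=\P_{J+1}$ and $\delta^2=C_0nL^{10}/(4q^2)$, so that $n^{-1/2}\leqslant\delta\leqslant1/2$. Let $t_1,\ldots,t_r$ be the eigenvalues of $\P^{-1}\M$ outside $[1-\delta,1+\delta]$. Since $F=O(nL^6/q)$, \eqref{eq:outliers} gives $r\leqslant q/(4L)$. By \eqref{eq:spec} and \eqref{eq:inv}, each $t_i$ is at least $e^{-O(L)}$.

After reserving two calls for the reduction, we have $k\geqslant q-q/(2L)$ calls left. Run $k$ steps of conjugate gradients on \eqref{eq:M} from zero, with preconditioner $\P$. For any polynomial $\psi$ of degree at most $k$ with $\psi(0)=1$, the ratio $\|\hat\y-\y^*\|_\M/\|\y^*\|_\M$ is at most the maximum of $|\psi|$ on the spectrum of $\P^{-1}\M$. As in the classical treatment of outlying eigenvalues \cite{axelsson}, we place a root at each $t_i$:
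\begin{equation*}
\psi(t)=(1-t)^{k-r}\prod_{i=1}^r(1-t/t_i).
\end{equation*}
On $[1-\delta,1+\delta]$, we have
\begin{equation*}
|\psi(t)|\leqslant\delta^{\,q-q/L}\,e^{O(rL)}\leqslant\delta^q\,e^{O(q)},
\end{equation*}
because $\delta\geqslant n^{-1/2}$ and $L\geqslant\log n$. Squaring gives a relative objective gap of at most $(CnL^{10}/q^2)^q$. \qed

\end{document}
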